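# Two-Phase Iteration and the Minimax Cost of Learning Length Scales in Gaussian-Kernel-Based Adaptive Critic Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian-kernel critic must learn its sample values and its length scales from the same data. Chen et al. (2015) proposed a two-phase iteration for this task and stated that it converges, but their recursion can diverge. We give a two-phase iteration on stored transitions that converges almost surely to the optimal function $Q^*$, for arbitrary dynamics and every discount factor $\beta$. It needs bounded rewards, data that cover the state-action space, and a list of anisotropic Hölder classes, one of which contains $Q^*$.

We then determine the cost of learning the length scales. This part assumes independent uniform samples, $d$ state variables, a finite set of at least two actions and $1/(1-\beta)\ge 2d+3$, and it allows terminal states. A pairwise condition characterizes, up to logarithms, the rates attainable simultaneously on finitely many classes, and the iteration attains all of them. In particular, if $Q^*$ depends on $\kappa$ unknown variables, the minimax rate is that of $\min(2\kappa,d)$ known variables. Finally, for Hölder orders at most one, the cost disappears when $\beta<1/3$. It is present in full for every $\beta\ge1/3$ if the classes share a relevant variable.

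## 1. Introduction

Reinforcement learning in a continuous space needs a critic that generalizes from finitely many samples. In a Gaussian-kernel critic, generalization is governed by one length scale per variable. A short scale resolves fast variation, and an infinite scale removes the variable. Good scales depend on the unknown value function, so they have to be learned with it.

Chen et al. [1] alternate a temporal-difference update with evidence maximization. Their Theorem 2 asserts convergence when states and rewards are bounded and the learning rates tend to zero with divergent sums. It gives no rate. Its proof also uses an inequality coupling the two phases, numbered (36) there, whose enforcement is left open.

Even with fixed features, value iteration and Q-learning can be unstable [2, 3]. Averaging architectures avoid this [4], and nearest-neighbor methods reach the optimal exponent for Lipschitz problems [5, 6]. Wang [7, 8] proves single-trajectory convergence for fixed nonexpansive kernel architectures, to a limit that depends on the kernel. Minimax rates are also known for policy evaluation with bounded transition densities [9], for smooth models with a simulator [10], and for a given Bellman-complete class [11].

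Less is known when the architecture is learned. Adaptive-basis methods have convergence guarantees that do not identify the limit with $Q^*$ [12]. Model selection methods estimate Bellman images by regression [13] or use nested models [14, 15]. The closest work is the tournament of Xie and Jiang [16]. It compares two candidates on the common refinement of their partitions, and it has polynomial sample complexity under a concentrability condition on the transitions. In regression, adapting to unknown structure in the uniform norm is essentially free [17, 18]. These works do not decide whether the same is true for a critic.

This paper replaces Theorem 2 of [1] by three results.

- Theorem 2 gives a convergent two-phase iteration with a finite-time bound. It assumes coverage and Hölder regularity of $Q^*$, and no regularity of the dynamics.
- Theorem 6 and Corollary 7 show that, for independent samples, finite actions and long horizons, this iteration attains every attainable profile of rates. Learning the length scales can cost a power of the sample size.
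- Theorem 8 locates the onset of this cost at $\beta=1/3$, for Hölder orders at most one and classes that share a relevant variable.

To our knowledge, the characterization, the doubling of the dimension and the threshold are new. Several ingredients are borrowed. The selection rule combines Lepski's comparisons [17, 18] with the common refinements of [16]. The critic adds back averaged residuals, as in Tukey's twicing, and keeps its amplification near one, as in [19]. The cubic horizon factor comes from the total-variance principle of [20]. Hiding a value difference behind rarely sampled states is a device of [21, 22].

## 2. Description of the Problem

### 2.1. The Control Problem and the Data

State-action pairs are points $x=(x_1,\dots,x_d,a)$ of $\mathcal X=[0,1]^d\times\{1,\dots,A\}$. The first $d_0\le d$ coordinates form the state $s$, and the remaining components form the action. Rewards lie in $[0,1]$, the discount factor is $\beta\in(0,1)$, and $H=1/(1-\beta)$. A transition may also lead to a terminal state with a known value in $[0,H]$.

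For $Q:\mathcal X\to[0,H]$, let $V_Q(s)$ be the supremum of $Q$ over the actions at $s$, or the known value if $s$ is terminal. The optimal function satisfies

$$Q^*(x)=E[r+\beta V^*(s')\mid x],\qquad V^*=V_{Q^*}.$$

We write $\|\cdot\|$ for the supremum norm and $\mathrm{vol}$ for the uniform probability on $\mathcal X$.

The observations $(X_t,r_t,s'_t)$, $t\ge1$, come with a filtration $(\mathcal F_t)$. The pair $X_t$ is $\mathcal F_t$-measurable. The outcome $(r_t,s'_t)$ is $\mathcal F_{t+1}$-measurable and, given $\mathcal F_t$, follows the law of the system at $X_t$. This includes a single trajectory, trajectories with resets, and independent samples.

### 2.2. Divergence of the Original Iteration

In [1] the critic is $\sum_l\alpha_lk(x,z_l)$, where $k$ is a Gaussian kernel with squared length scales $w_j$. The weights move by $\eta_t$ times the temporal-difference error times a right inverse of the feature vector. The following example, in the spirit of [2], shows that this recursion has to be changed.

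Take $d=A=1$, one sample point $z_1=0$, zero rewards, next state always $0$, and independent uniform $X_t$. Then $Q^*=0$ is represented exactly. With one sample the evidence does not involve $w$, so let $w_t\le\bar w$. For $\alpha_1>0$ and $\eta_t\le1$,

$$\alpha_{t+1}=\alpha_t\big[1+\eta_t(\beta e^{X_t^2/(2w_t)}-1)\big]\ge\alpha_t(1+\eta_tW_t),\qquad W_t=\beta\Big(1+\frac{X_t^2}{2\bar w}\Big)-1 .$$

Suppose $\beta\ge1/2$ and $\beta(1+1/(6\bar w))>1$. Then the $W_t$ are i.i.d., bounded, at least $-1/2$, and have positive mean. Apply $\log(1+u)\ge u-u^2$ and the weighted strong law. They give $\alpha_t\to\infty$ almost surely whenever $\eta_t\to0$ and $\sum\eta_t=\infty$.

### 2.3. Length Scales of a Value Function

Fix an integer $p\ge0$ and a finite or countable list of classes $\mathcal C_1,\mathcal C_2,\dots$. Class $\mathcal C_i$ has orders $\nu_{ij}\in(0,p+1]$ and constants $M_{ij}\ge0$, for $j=1,\dots,d$. It consists of the functions whose restriction $f$ to any line parallel to axis $j$ satisfies the following, with $(\nu,M)=(\nu_{ij},M_{ij})$:

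- the derivative of $f$ of order $\lceil\nu\rceil-1$ is Hölder with exponent $\nu-\lceil\nu\rceil+1$ and constant $M$;
- if $\nu>1$, then also $|f'|\le M$.

Thus $M_{ij}=0$ means that variable $j$ is irrelevant. Define

$$\psi_{ij}(h)=M_{ij}\,h^{\nu_{ij}\wedge1}\min(1,Hh)^{(\nu_{ij}-1)_+},\qquad h_{ij}(\varepsilon)=\max\{h\le1:H\psi_{ij}(h)\le\varepsilon\}.$$

The number $h_{ij}(\varepsilon)$ is the resolution that class $i$ needs along axis $j$ for accuracy $\varepsilon$. For real $n>0$, define the *pair rate* $\varepsilon_n(i,i')$ as the solution $\varepsilon$ of

$$n\,\varepsilon^2\prod_{j=1}^d\min\{h_{ij}(\varepsilon),h_{i'j}(\varepsilon)\}=H^3. \tag{1}$$

The left side increases continuously from $0$ to $\infty$, so the solution is unique. Moreover $\varepsilon_n\to0$, and $\varepsilon_{n/K}\le\sqrt K\,\varepsilon_n$ for $K\ge1$.

Unless stated otherwise, constants $C,c>0$ depend only on $d$, $A$ and $p$.

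## 3. Two-Phase Value Iteration with Learned Length Scales

A hyperparameter is a vector $\theta\in\{0,1,2,\dots\}^d$. It divides each of the $A$ copies of the cube into dyadic *cells* with sides $h_j=2^{-\theta_j}$. Each cell $B$ carries a sample value $y_B$. We write $\langle\cdot\rangle_B$ for the average over the observations so far with $X_t\in B$.

Let $m$ be a power of two, fixed in Proposition 1. Call axis $j$ *active* if $mh_j\le1$. Group the cells into *tiles*, with side $\rho_j=mh_j$ along active axes and side $h_j$ along the others. The kernel is

$$k_\theta(x,x')=\exp\Big[-\frac12\sum_{j\text{ active}}\frac{(x_j-x'_j)^2}{\rho_j^2}\Big].$$

Let $\mathcal P$ be the space of polynomials of degree at most $p$ in each active variable. In each tile, take a tensor grid $z_1,\dots,z_L$ with $p+2$ nodes per active axis, at fixed interior relative positions. Let $B_l$ be the cell of the tile containing $z_l$. Fit the Gaussian-process model $g=\sum_l\alpha_lk_\theta(\cdot,z_l)+P$, with trend $P\in\mathcal P$, by solving

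$$\langle g\rangle_{B_l}=y_{B_l}\quad(1\le l\le L),\qquad\sum_l\alpha_l\tilde P(z_l)=0\quad(\tilde P\in\mathcal P). \tag{2}$$

The critic is this fit plus the averaged residual of the cell:

$$R_\theta y(x)=g(x)+y_B-\langle g\rangle_B,\qquad x\in B.$$

If no axis is active, this is just $y_B$.

**Proposition 1.** *There are a power of two $m\in[2H,CH]$ and a constant $C_1$ with the following property. Whenever every cell has been visited, (2) has a unique solution, $R_\theta$ is linear, and*

$$|R_\theta y(x)-y_B|\le\frac{\|y\|}{2H}\qquad(x\in B). \tag{3}$$

*If $f\in\mathcal C_i$ and $y_B=\langle f\rangle_B$ for all $B$, then*

$$\|R_\theta y-f\|\le b_i(\theta):=C_1\sum_j\psi_{ij}(2^{-\theta_j}). \tag{4}$$

*Proof.* Rescale the active axes of a tile to unit length. The matrix of (2) is then within $C/m$ of

$$\begin{pmatrix}K&\Phi\\ \Phi^T&0\end{pmatrix}.$$

Here $K$ is the positive definite Gaussian matrix of the nodes, and the polynomial evaluation matrix $\Phi$ has full column rank. This block matrix is invertible and depends only on $p$ and the number of active axes. Hence, for $m\ge m_0$, system (2) is uniquely solvable and the rescaled gradient of $g$ is at most $C\|y\|$. It follows that $|g(x)-\langle g\rangle_B|\le C_0\|y\|/m$. Taking the least power of two $m\ge\max(m_0,2C_0H,2H)$ proves (3). By uniqueness, $R_\theta$ recovers every $P\in\mathcal P$ from its cell averages.

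For (4), fix a tile and drop the index $i$. Freezing the inactive variables at a point of the tile changes $f$ by at most $\sum_{j\text{ inactive}}M_jh_j^{\nu_j\wedge1}$. This is at most $C\sum_j\psi_j(h_j)$, since $Hh_j\ge H/m\ge c$ on those axes. As $\|R_\theta\|\le2$, we may assume that $f$ depends only on active variables. The sums below run over these.

Let $I_j$ be interpolation of degree $p$ along axis $j$ at $p+1$ of the nodes, and let $P=(\prod_jI_j)f$. Telescoping the product and applying Taylor's theorem gives $|f-P|\le CE$ on the tile, where $E=\sum_jM_j\rho_j^{\nu_j}$.

Now take a line parallel to axis $j$ through a cell. Let $\pi$ be the Taylor polynomial of $f$ of degree $\lceil\nu_j\rceil-1$ along this line, centered in the cell. On the line, $|f-\pi|\le M_jh_j^{\nu_j}$ within the cell, and $|\pi-P|\le CE$ within the tile. By Markov's inequality for polynomials, $\pi-P$ varies by at most $CE/m$ across the cell. So the oscillation of $f-P$ on a cell is at most $C\sum_jM_jh_j^{\nu_j}+CE/m$.

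Applying (3) to the cell averages of $f-P$ yields

$$|R_\theta y-f|\le C\sum_jM_jh_j^{\nu_j}(1+m^{\nu_j-1}).$$

This proves (4), because $m\le CH$ and $Hh_j\le1$ on active axes. □

Fix $\delta\in(0,1)$ and put $\ell_t=\log(8t^{d+4}/\delta)$. Let $N_{t,\theta}$ be the least number of visits to a cell of $\theta$ among the first $\lceil t/2\rceil$ observations. Define

$$U_{t,i}(\theta)=4Hb_i(\theta)+35\sqrt{H^3\ell_t/N_{t,\theta}},$$

with $U_{t,i}(\theta)=\infty$ if $N_{t,\theta}=0$.

> **Algorithm 1.** Start with $Q_{0,\theta}=0$. At time $t$, store the new observation and perform both phases.
>
> *Value phase.* For each $\theta$ whose cells have all been visited, set
> $$y_B=\langle r+\beta V_{Q_{t-1,\theta}}(s')\rangle_B,\qquad Q_{t,\theta}=R_\theta y\ \text{ clipped to }[0,H].$$
> For all other $\theta$, set $Q_{t,\theta}=0$.
>
> *Hyperparameter phase.* For $i\le t$, let $\theta_{t,i}$ minimize $U_{t,i}$, with ties resolved by the least $\sum_j\theta_j$. Accept class $i$ if
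> $$\|Q_{t,\theta_{t,i}}-Q_{t,\theta}\|\le2U_{t,i}(\theta)\quad\text{for all }\theta. \tag{5}$$
> Let $i_t$ be the first accepted class, or $1$ if there is none. Output $\theta_t=\theta_{t,i_t}$ and $Q_t=Q_{t,\theta_t}$.

**Theorem 2.** *In the setting of Section 2.1, suppose that*

1. *there are an integer $\tau\ge1$ and $\mu>0$ such that $\Pr(X_{t+\tau}\in B\mid\mathcal F_t)\ge\mu\,\mathrm{vol}(B)$ for all $t\ge0$ and all cells $B$;*
2. *$Q^*\in\mathcal C_{i^*}$ for some $i^*$.*

*Put $n_t=\mu t/(\tau\ell_t)$. Then, with probability at least $1-\delta$, for all $t\ge i^*$,*

$$i_t\le i^*\qquad\text{and}\qquad\|Q_t-Q^*\|\le C\,\varepsilon_{n_t}(i_t,i^*)\le C\max_{i\le i^*}\varepsilon_{n_t}(i,i^*). \tag{6}$$

*Almost surely, (6) holds for all large $t$, and so $Q_t\to Q^*$ uniformly. The algorithm does not use $\tau$, $\mu$ or $i^*$.*

*Proof.* **Step 1: concentration.** Put $Y_t=r_t+\beta V^*(s'_t)\in[0,H]$ and $\xi_t=Y_t-Q^*(X_t)$. For $0<\lambda\le1/(2H)$ and either sign, let

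$$\zeta_t=(\pm1-2\lambda Q^*(X_t))\,\xi_t .$$

This is a martingale difference with $|\zeta_t|\le2|\xi_t|\le2H$, and

$$\pm\xi_t+\lambda Q^*(X_t)^2-\lambda Y_t^2=\zeta_t-\lambda\xi_t^2\le\zeta_t-\lambda\zeta_t^2/4 .$$

Put $u_t=\mathbf 1\{X_t\in B\}\lambda\zeta_t/4$, so that $|u_t|\le1/4$. Since $e^{u-u^2}\le1+u$ in this range, $\exp\sum_{t'\le t}(u_{t'}-u_{t'}^2)$ has mean at most one. By Markov's inequality, except with probability $2e^{-\ell_t}$, a cell with $N_B\ge1$ visits at time $t$ satisfies

$$|\langle Y\rangle_B-\langle Q^*\rangle_B|+\lambda\langle Q^{*2}\rangle_B\le\lambda\langle Y^2\rangle_B+\frac{4\ell_t}{\lambda N_B}. \tag{7}$$

Next suppose that $\mu t\,\mathrm{vol}(B)/\tau\ge32\ell_t$. There are at least $t/(4\tau)$ multiples of $\tau$ up to $\lceil t/2\rceil$. At each of them, $B$ is visited with conditional probability at least $\mu\,\mathrm{vol}(B)$. By Chernoff's bound, except with probability $e^{-\ell_t}$,

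$$B\text{ has at least }\mu t\,\mathrm{vol}(B)/(8\tau)\text{ visits by time }\lceil t/2\rceil. \tag{8}$$

Over all $\theta$, at most $t^{d+1}$ cells have volume at least $1/t$. Let $\mathcal E_t$ be the event that, for all these cells, (7) holds for every $\lambda\in\{2^{-1}/H,\dots,2^{-t}/H\}$ and (8) holds where applicable. Then $\Pr(\mathcal E_t^c)\le3\delta/(8t^2)$. So all $\mathcal E_t$ hold with probability at least $1-\delta$, and almost surely all but finitely many hold.

Fix $t$, put $t_0=\lceil t/2\rceil$, and assume $\mathcal E_{t_0},\dots,\mathcal E_t$.

**Step 2: the value phase.** We claim that

$$\|Q_{t,\theta}-Q^*\|\le U_{t,i^*}(\theta)\quad\text{for every }\theta. \tag{9}$$

Write $N=N_{t,\theta}$, $\ell=\ell_t$ and $b=b_{i^*}(\theta)$. If $N<H\ell$, the right side exceeds $H$ and the claim is trivial. Otherwise $\lambda_0=\sqrt{\ell/(HN)}\le1/H$. Choose $\lambda=2^{-l}/H\in[\lambda_0/2,\lambda_0)$. Since $2^l\le2\sqrt N$ and $N\le t_0$, we have $1\le l\le t_0$. So (7) is available at all times from $t_0$ to $t$.

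Use the Lyapunov function

$$G(Q)=\max\Big\{\lambda H^2,\ \sup_x\big(|Q-Q^*|+\lambda Q^{*2}\big)(x)\Big\}.$$

By definition,

$$Q^*+\lambda Q^{*2}-G(Q)\le Q\le Q^*-\lambda Q^{*2}+G(Q).$$

Both maps $u\mapsto u\pm\lambda u^2$ are nondecreasing on $[0,H]$. Taking suprema over actions therefore gives

$$|V_Q-V^*|+\lambda V^{*2}\le G(Q). \tag{10}$$

This also holds at terminal states.

Consider one update $Q\mapsto Q^+$ at a time between $t_0$ and $t$. Put $y^*_B=\langle Q^*\rangle_B$ and $e_B=y_B-y^*_B$. Since $Y^2\le\beta V^*(s')^2+2H$, inequalities (7) and (10) imply

$$|e_B|+\lambda\langle Q^{*2}\rangle_B\le G':=\beta G(Q)+2\lambda H+\frac{4\ell}{\lambda N}.$$

For $x\in B$, Proposition 1 gives

$$|Q^+(x)-Q^*(x)|\le b+|e_B|+\frac{G'}{2H},\qquad|Q^*(x)-y^*_B|\le b+\frac12 .$$

The second bound and Jensen's inequality give $\lambda Q^*(x)^2\le\lambda\langle Q^{*2}\rangle_B+b+\lambda H$. Adding the bounds, we obtain

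$$|Q^+-Q^*|+\lambda Q^{*2}\le\Big(1+\frac1{2H}\Big)G'+2b+\lambda H\le\Big(1-\frac1{2H}\Big)G(Q)+2b+4\lambda H+\frac{6\ell}{\lambda N}.$$

The last expression is at least $\lambda H^2$, so it bounds $G(Q^+)$. There are at least $t/2$ such updates, and $G\le3H/2$ always. Hence

$$G(Q_{t,\theta})\le\frac{3H}2e^{-t/(4H)}+4Hb+8\lambda H^2+\frac{12H\ell}{\lambda N}.$$

Put $S=\sqrt{H^3\ell/N}$. The first term is at most $3S$, because $e^{-u}\le u^{-1/2}$. The last two terms are at most $8S$ and $24S$. This proves (9).

**Step 3: the hyperparameter phase.** By (9) and the choice of $\theta_{t,i^*}$, class $i^*$ satisfies (5). Hence $i_t\le i^*$. Combining (5) for $i_t$ with (9) gives

$$\|Q_t-Q^*\|\le2U_{t,i_t}(\theta)+U_{t,i^*}(\theta)\quad\text{for every }\theta. \tag{11}$$

Let $\varepsilon=\varepsilon_{n_t}(i_t,i^*)$. If $\varepsilon^2>H^2/(32\cdot2^dA)$, then (6) is trivial. Otherwise choose $\theta$ so that $2^{-\theta_j}$ is the largest power of two not exceeding $\min\{h_{i_tj}(\varepsilon),h_{i^*j}(\varepsilon)\}$. Then $Hb_{i_t}(\theta)$ and $Hb_{i^*}(\theta)$ are at most $C_1d\varepsilon$. By (1), each cell of $\theta$ satisfies

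$$\frac{\mu t\,\mathrm{vol}(B)}\tau\ge\frac{\ell_tH^3}{2^dA\,\varepsilon^2}\ge32\ell_t .$$

So (8) gives $N_{t,\theta}\ge c\,\ell_tH^3/\varepsilon^2$, and the right side of (11) is at most $C\varepsilon$. □

*Remark 3.* The list $\nu_{ij}=1/i$, $M_{ij}=i$ covers every Hölder continuous $Q^*$, including every finite Gaussian expansion. The equilibrium sought in [1] can also be recovered. Fix a sample set $X_L$ and a compact set of kernel parameters with positive definite covariance matrices $K_L$. Suppose that the evidence of $Q^*(X_L)$ has a unique maximizer in this set. By continuity, the maximizers for $Q_t(X_L)$ converge to it almost surely, and the weights $K_L^{-1}Q_t(X_L)$ converge too.

*Remark 4.* The hyperparameter phase identifies the relevant variables. Fix $(\nu,M)$, use one class for each subset of the variables, and list the subsets by increasing size. Assume that $Q^*$ lies in one of these classes, and let $i^*$ be the subset on which it actually depends. The tie rule gives $\theta_{t,j}=0$ outside the selected subset, so $Q_t$ ignores those variables. Uniform convergence forces the selected subset eventually to contain the true one. Since $i_t\le i^*$, almost surely $i_t=i^*$ for all large $t$. Theorem 6 concerns uniform guarantees, which must also cover the time before this happens.

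*Remark 5.* No condition couples the two phases. In exchange, Algorithm 1 needs more resources than the recursion of [1]. It stores the data, maintains up to $(1+\log_2t)^d$ critics, and selects length scales by the test (5) instead of the evidence.

## 4. Lower Bounds and Discussion

Throughout this section, $d_0=d$, $A\ge2$, and $X_1,\dots,X_n$ are independent and uniform. Condition 1 of Theorem 2 then holds with $\tau=\mu=1$.

### 4.1. The Necessity of the Pair Rate

Bound (6) involves a wrong class as well as the true one. The next theorem shows that no method avoids this, even if it only has to output a good policy.

**Theorem 6.** *Let $H\ge2d+3$, and let $i,i'$ be two classes, possibly equal. For every estimator $\hat Q$ there is a system with two terminal states and $Q^*\in\mathcal C_i\cup\mathcal C_{i'}$ for which, with probability at least $3/8$,*

$$\|\hat Q-Q^*\|\ge c\min\{1,\varepsilon_n(i,i')\}.$$

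*The same holds for the loss $V^*(s_0)-V^{\hat\pi}(s_0)$ of any learned policy $\hat\pi$, at any prescribed $s_0\in[0,1]^d$. The constant $c$ depends only on $d$, $p$ and the least order of the two classes.*

*Proof.* Let $K=2d+3$ and $0<\varepsilon\le1/(4d+2)$. Constants in this proof may depend on the least order.

**Step 1: one variable.** Consider a pair $(\nu,M)$ with resolution $h=h(\varepsilon)$. We construct $f$ on $[0,1]$ that satisfies the conditions of Section 2.3 and

$$f(1-u)=-f(u),\qquad|f|\le f(0)=\omega\le\varepsilon,\qquad\big|\{f>\omega-K\varepsilon/H\}\big|\le Ch. \tag{12}$$

If $h=1$, take $f=0$. Otherwise put

$$\rho=\min\{\tfrac12,(C_2\varepsilon/M)^{1/\nu}\},\qquad\omega=M\rho^\nu/C_2,\qquad\varphi(u)=\omega\big(1-(u/\rho)^{\nu\wedge1}\big)_+^{p+2},$$

and let $f(u)=\varphi(u)-\varphi(1-u)$. By scaling, $f$ has the required smoothness when $C_2=C_2(p)$ is large.

The set in (12) has length at most

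$$2\rho\,\big(K\varepsilon/(H\omega)\big)^{1/(\nu\wedge1)}. \tag{13}$$

If $\omega\ge K\varepsilon/H$, this follows from $f\le\omega(1-(u/\rho)^{\nu\wedge1})_+$. If not, then $\omega<\varepsilon$ because $H\ge K$. In that case $\rho=1/2$, and (13) exceeds one.

For $\nu\le1$, (13) is at most $C(\varepsilon/(HM))^{1/\nu}=Ch$. For $\nu>1$, it is at most $C\max\{\varepsilon/M,(\varepsilon/M)^{1/\nu}\}/H=Ch$. This proves (12).

**Step 2: two value functions.** Let $J=\{j:h_{ij}(\varepsilon)\le h_{i'j}(\varepsilon)\}$, and let $h_j$ be the smaller of the two resolutions. Build $f_j$ from class $i$ if $j\in J$, and from class $i'$ otherwise. Put

$$F_1(s)=\sum_{j\in J}f_j(s_j),\qquad F_0(s)=\sum_{j\notin J}f_j(s_j),\qquad w=F_1+F_0,\qquad W=\sum_j\omega_j\le d\varepsilon .$$

Then $w=W$ at $s_+=(0,\dots,0)$ and $w=-W$ at $s_-=(1,\dots,1)$. Define

$$Q^1(s,a)=\frac H2+\varepsilon+F_1(s)-\frac\varepsilon H\mathbf 1\{a\ne1\},\qquad Q^0(s,a)=\frac H2-F_0(s)-\frac\varepsilon H\mathbf 1\{a=1\}.$$

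We have $Q^1\in\mathcal C_i$, $Q^0\in\mathcal C_{i'}$ and $\|Q^1-Q^0\|\ge\varepsilon$. Their maxima over $a$ differ by $\varepsilon+w$.

A sum is near its maximum only if every term is. So by (12), the set $Z=\{|w|>W-K\varepsilon/H\}$ has volume at most $C\prod_jh_j$. The resolutions of the two classes multiply at this point.

**Step 3: two systems that agree outside $Z$.** Put $v=Q^1-Q^0-\beta^2\varepsilon$, so that $|v|\le|w|+3\varepsilon/H$. Let $z$ be $v/\beta^2$ clipped to $[-W,W]$, and let $\zeta=(v-\beta^2z)/\beta$. Then

$$\beta|\zeta|=(|v|-\beta^2W)_+\le(|w|-W+K\varepsilon/H)_+ .$$

Thus $\zeta=0$ outside $Z$, and $|\zeta|\le2K\varepsilon/H\le1/2$ everywhere.

From $x$, both systems continue with probability $\beta$. They then move to $s_+$ or $s_-$, with probabilities that give $w(s')$ conditional mean $z(x)$. With probability $1-\beta$ they terminate, with value $H$ or $0$. Given termination, the value $H$ has probability $1/2$ in system 0 and $1/2+\zeta(x)$ in system 1. Both systems pay the deterministic reward

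$$r(x)=Q^0(x)-\beta E_0[V_{Q^0}(s')\mid x].$$

This reward is admissible, because $|r-1/2|\le(2d+1)\varepsilon\le1/2$.

By construction, $Q^0$ solves the Bellman equation of system 0. Also

$$\beta E_1[V_{Q^1}(s')\mid x]-\beta E_0[V_{Q^0}(s')\mid x]=\beta^2(\varepsilon+z)+\beta\zeta=Q^1-Q^0 .$$

So $Q^1$ solves the Bellman equation of system 1, and both functions are optimal for their systems.

**Step 4: testing.** The Kullback–Leibler divergence of the data of system 1 from those of system 0 is at most

$$n\,\mathrm{vol}(Z)\,(1-\beta)\,4\|\zeta\|^2\le Cn\varepsilon^2H^{-3}\prod_jh_j .$$

Take $\varepsilon=c'\min\{1,\varepsilon_n(i,i')\}$. By (1) and monotonicity of the resolutions, the divergence is at most $1/8$ for small $c'$. By Pinsker's inequality, every test errs with probability at least $3/8$ in one of the systems. An estimate with error below $\varepsilon/2$ identifies the system. This proves the first claim.

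The loss of a policy is the expected discounted sum of $V^*(s)-Q^*(s,a)$ along its path. Before termination, the path has the same law in both systems. Every action has gap $\varepsilon/H$ in one system and gap zero in the other. So the two losses add up to

$$\frac\varepsilon H\sum_{t\ge0}\beta^{2t}\ge\frac\varepsilon2 .$$

A policy with loss below $\varepsilon/4$ therefore also identifies the system. □

### 4.2. Known versus Learned Length Scales

Let $D_{ij}=1/\nu_{ij}$ if $M_{ij}>0$, and $D_{ij}=0$ otherwise. Put $D(i,i')=\sum_j\max(D_{ij},D_{i'j})$. For fixed classes and fixed $H$, equation (1) gives

$$\varepsilon_n(i,i')\asymp n^{-1/(2+D(i,i'))}.$$

**Corollary 7.** *Let $H\ge2d+3$, and let the list have $I\le n$ classes. Constants may depend on the least order in the list.*

*(a) Suppose that, for each $i$, some fixed estimator has error at most $R_i$ with probability at least $2/3$ on every system with $Q^*\in\mathcal C_i$. List the classes by increasing $R_i$. Then, on every class with $R_i<c$, Algorithm 1 has error at most $C\sqrt{\ell_n}\,R_i$ with probability at least $1-\delta$.*

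*(b) Fix the classes, $H$, and numbers $e_i\ge0$. The rates $n^{-1/(2+e_i)}$ on $\mathcal C_i$ are simultaneously attainable, up to logarithmic factors and with probability at least $2/3$, if and only if*

$$\max(e_i,e_{i'})\ge D(i,i')\quad\text{for all }i,i'. \tag{14}$$

*This holds both for estimating $Q^*$ and for policy loss.*

*Proof.* (a) For $i\le i'$, Theorem 6 gives $R_{i'}=\max(R_i,R_{i'})\ge c\min\{1,\varepsilon_n(i,i')\}$. If $R_{i'}<c$, it follows that $\varepsilon_n(i,i')\le R_{i'}/c$. Now apply (6) and $\varepsilon_{n/\ell_n}\le\sqrt{\ell_n}\,\varepsilon_n$.

(b) Necessity follows from Theorem 6. For sufficiency, list the classes by increasing $e_i$ and apply (6) with $\delta=1/3$. The greedy policy of $Q_n$ loses at most $2H\|Q_n-Q^*\|$ at every state [23]. □

For example, let $Q^*$ depend on $\kappa$ variables, with common $(\nu,M)$. For $\varepsilon\le c\min(1,M)$, put $g=H^{1/(\nu\wedge1)}(M/\varepsilon)^{1/\nu}$. Up to a logarithm, the following sample sizes are necessary and sufficient for estimating $Q^*$ within $\varepsilon$.

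| Relevant variables | Sample size |
|---|---|
| Known | $H^3\varepsilon^{-2}g^{\kappa}$ |
| Learned | $H^3\varepsilon^{-2}g^{\min(2\kappa,d)}$ |

The list of Remark 4 attains the second line for all $\kappa$ at once.

The cost also arises when every variable is relevant. For $d=2$, the classes with orders $(1,\frac12)$ and $(\frac12,1)$ each have rate $n^{-1/5}$. Every method has rate no better than $n^{-1/6}$ on at least one of them.

### 4.3. The Critical Discount Factor

At $\beta=0$ the problem is regression, so the cost must come from bootstrapping. The last result shows where it begins. Constants in this subsection may depend on $\beta$ and on the classes.

**Theorem 8.** *Consider finitely many classes, with all orders at most one.*

*(a) If $\beta<1/3$, one estimator has error at most $C\varepsilon_{n/\log n}(i,i)$ on every class $\mathcal C_i$, with probability tending to one uniformly over the systems.*

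*(b) If $\beta\ge1/3$ and some variable is relevant in both classes $i$ and $i'$, then the estimation lower bound of Theorem 6 holds for all large $n$, even without terminal states.*

*Proof.* (a) For class $i$, use the dyadic cells obtained by rounding down the resolutions $h_{ij}(\varepsilon_{n/\log n}(i,i))$. Let $E_i$ denote uniform averaging over these cells. The operators $E_i$ commute and have norm one. Let $T_iQ$ equal $\langle r+\beta V_Q(s')\rangle_B$ on each cell $B$ of class $i$.

Put $\epsilon_i=C\varepsilon_{n/\log n}(i,i)$, with $C$ large. Then $\|f-E_if\|\le\epsilon_i$ for $f\in\mathcal C_i$. Apply Chernoff's bound to the cell counts and Hoeffding's inequality within the cells. With probability tending to one, all cells are visited and $\|T_iQ^*-E_iQ^*\|\le\epsilon_i$ for all $i$. On this event,

$$\|T_iQ-E_iQ^*\|\le\beta\|Q-Q^*\|+\epsilon_i\quad\text{for all }Q\text{ and }i. \tag{15}$$

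Let $Q^{(i)}$ be the fixed point of the contraction $T_i$. Accept $i$ if

$$\|T_{i'}Q^{(i)}-E_{i'}Q^{(i)}\|\le4\epsilon_i+\epsilon_{i'}\quad\text{for all }i'.$$

Output $Q^{(i)}$ for the accepted $i$ with least $\epsilon_i$.

By (15), $\|Q^{(i^*)}-Q^*\|\le2\epsilon_{i^*}/(1-\beta)\le3\epsilon_{i^*}$. A second use of (15) shows that the true class $i^*$ is accepted. So the selected $i$ has $\epsilon_i\le\epsilon_{i^*}$.

Let $v=Q^{(i)}-Q^*$. Acceptance and (15) bound both $\|E_iv\|$ and $\|E_{i^*}v\|$ by $\beta\|v\|+6\epsilon_{i^*}$. Now write

$$v=E_iv+E_{i^*}v-E_iE_{i^*}v+(1-E_i)(1-E_{i^*})v .$$

The operator in the last term annihilates $Q^{(i)}$, so that term has norm at most $2\epsilon_{i^*}$. Hence $\|v\|\le3\beta\|v\|+20\epsilon_{i^*}$, which proves (a).

(b) Let variable 1 be relevant in both classes. For small $\varepsilon$, define $J$ and $h_j$ as in the proof of Theorem 6. For a large constant $K$, put

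$$\varphi_1(s)=\Big(1-\max_{j\in J,\ h_j<1}\frac{\min(s_j,1-s_j)}{Kh_j}\Big)_+ .$$

Define $\varphi_0$ in the same way from the complement of $J$. An empty maximum is zero. With $\chi(s)=1-2s_1$, set, for every action,

$$Q^1=H/2+\varepsilon\chi(2\varphi_1-1),\qquad Q^0=H/2-2\varepsilon\chi\varphi_0 .$$

Along an axis used by $\varphi_0$ or $\varphi_1$, with parameters $(\nu,M)$ in the corresponding class, that factor contributes a Hölder constant of at most $2\varepsilon(Kh_j)^{-\nu}=2HMK^{-\nu}$. The factor $\chi$ contributes at most $4\varepsilon$ along axis 1. So $Q^1\in\mathcal C_i$ and $Q^0\in\mathcal C_{i'}$ for large $K$ and small $\varepsilon$.

The difference $u=Q^1-Q^0=\varepsilon\chi(2\varphi_1+2\varphi_0-1)$ equals $\pm3\varepsilon$ at $s_\pm$. It satisfies $|u|\le\varepsilon$ outside $Z=\{\varphi_0\varphi_1>0\}$, and $\mathrm{vol}(Z)\le C\prod_jh_j$.

Since $3\beta\ge1$, there are transitions to $\{s_+,s_-\}$, common to both systems, for which $\beta E[u(s')\mid s]$ equals $u(s)$ clipped to $[-\varepsilon,\varepsilon]$. Give system $b\in\{0,1\}$ Bernoulli rewards, independent of $s'$, with mean

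$$Q^b(s)-\beta E[Q^b(s')\mid s]=1/2+O(\varepsilon).$$

Its optimal function is then $Q^b$. The two means agree outside $Z$ and differ by at most $2\varepsilon$ on $Z$. The divergence of the data is therefore at most $Cn\varepsilon^2\prod_jh_j$. The testing argument of Theorem 6 completes the proof. □

## 5. Conclusions and Future Work

Under coverage and Hölder regularity of $Q^*$, the sample values and length scales of a Gaussian-kernel critic can be learned together, with almost sure convergence for arbitrary dynamics. For independent samples, finite actions and $H\ge2d+3$, condition (14) describes all attainable rates up to logarithms. The two-phase iteration attains each such profile with a suitable ordering of its list.

Several questions remain. The lower bounds do not cover continuous actions or a learner that chooses its own samples. The threshold $1/3$ is proved only for orders at most one. It is also open whether the same rates can be reached without storing the transitions.
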